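# SELF-CALIBRATING SUBGRADIENT METHODS FOR NOISY QUASI-CONVEX OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** In the inexact subgradient method of Hu, Yang and Sim, noise is added to a unit normal of a sublevel set, and the optimal value is reached up to a tolerance governed by the noise level. We ask how much of this tolerance can be removed without function values. We split the noise into a part of norm at most $R$ that does not depend on the current query point, such as any sequence fixed in advance, and a part of norm at most $\sigma\le1$ that may depend on it. We assume a compact constraint set, a Hölder condition, a bounded sublevel set, and a fixed choice of normals that can also be queried at infeasible points. A randomized method then replaces the noise level $R+\sigma$ by $\min\{R+\sigma,\sqrt\sigma\}$, up to an absolute factor. This is optimal for Lipschitz objectives in dimension $n\ge2$. If $\sigma=0$, the tolerance vanishes for every $R>0$, and for such objectives the optimal number of queries for relative accuracy $\gamma$ has order $n^2R^2\gamma^{-4}$ as $\gamma\to0$. The tolerance persists for deterministic methods, and also when the noise is added before normalization.

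**Keywords** subgradient method, quasi-convex optimization, deterministic noise, calibration, oracle complexity.

## 1 Introduction

Persistent noise limits the accuracy of subgradient methods. For convex problems, Nedić and Bertsekas [15] showed that noise of norm $R$ leads to an error of order $Rd$, where $d$ is the diameter of the constraint set. No method that sees only the noisy subgradients can avoid this error, because constant noise cannot be distinguished from a linear term in the objective.

Now consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in X,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is quasi-convex and $X$ is compact and convex. Here one moves along unit normals to the sublevel sets, as in Kiwiel [14]. Hu, Yang and Sim [13] added a noise sequence of norm at most $R$ to these normals. Under a Hölder condition of order $p$ and modulus $\mu$, they obtained the noise tolerance $\mu(Rd)^p$. Later work gave rates for inexact quasi-subgradient methods [12] and noise-dependent tolerances for semialgebraic functions [6]. In [9, 17], accurate normals are computed from comparisons of function values, which are not available in [13].

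The models of [13] and [15] differ in one detail: in [13] the noise is added *after* normalization, so the length of the signal is known. This suggests a question that seems not to have been asked. *Can the known length be used to remove the noise?*

We split the noise into a *blind* part of norm at most $R$, which does not depend on the current query point, and a *reactive* part of norm at most $\sigma\le1$, which may. A sensor offset, a drift or any other sequence fixed in advance is blind, and it need not have mean zero. A quantization error is reactive. To the compactness and Hölder assumptions of [13] we add that $f$ has a bounded sublevel set, that an exact unit normal is fixed at each point, and that infeasible points may be queried. Our results are the following.

- A randomized method reduces the effective noise level from $R+\sigma$ to a constant times $\min\{R+\sigma,\sqrt\sigma\}$. For Lipschitz objectives and $n\ge2$ this is best possible (Theorems 3.1 and 3.2).
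- If $\sigma=0$ and $f$ is continuous on $X$, the objective values converge almost surely to the optimum. This holds even if the noise is longer than the signal (Corollary 3.1).
- If $\sigma=0$, $R>0$ and $n\ge2$, the optimal number of queries for error $\gamma d$ on 1-Lipschitz objectives is $n^2R^2\gamma^{-4}$, up to absolute factors, once $\gamma$ is small in terms of $n$ and $R$ (Corollary 4.1).

The method starts from two known ideas. Randomized queries cancel noise that is independent of the randomization; this goes back to Granichin and to Polyak and Tsybakov in derivative-free optimization (see [1]). In our setting it yields only *differences* of normals. The missing translation is found by fitting a unit sphere, as in the calibration of magnetometers [2].

Three difficulties remain. The normals may be nearly coplanar, so the fit can be arbitrarily ill-conditioned. Informative query points must be found with the oracle that is still uncalibrated. Finally, we must control the last iterate, since there are no function values with which to select the best one.

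Section 2 describes the model and the method. Section 3 determines the optimal tolerance, and Section 4 the number of queries.

## 2 Preliminaries

### 2.1 Notation and terminology

We write $B(x,\delta)$ for a closed Euclidean ball, $P_X$ for the projection onto $X$, and $\|\cdot\|_F$ for the Frobenius norm. The optimal value and solution set of (1.1) are $f_*$ and $X^*$. We put $\bar S_{f,\alpha}=\{x:f(x)\le\alpha\}$ and, following [13],

$$\bar\partial^*f(x)=\{g:\langle g,y-x\rangle\le0\ \text{ whenever } f(y)<f(x)\}.$$

This cone contains a unit vector [13, Lemma 2.1]. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

We use two classical inequalities.

- (Pinelis [16, Theorem 3.5]) If $\zeta_i$ are martingale differences in a Euclidean space and $\|\zeta_i\|\le b_i$ for constants $b_i$, then $\Pr(\|\sum\zeta_i\|\ge\delta)\le2\exp(-\delta^2/(2\sum b_i^2))$.
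- (Grünbaum [11]) A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

### 2.2 Noisy quasi-subgradients

Fix a unit vector $\nu(x)\in\bar\partial^*f(x)$ for each $x\in\mathbb R^n$. The $k$-th query $z_k\in\mathbb R^n$ returns only

$$\tilde g_k=\nu(z_k)+r_k+r_k'.\tag{2.1}$$

This is the direction (2.5) of [13] with $\epsilon_k=0$.

**Assumption 1.** *$X$ is compact and convex with diameter at most $d$, $X^*\neq\emptyset$, and for some $\mu,p>0$ we have $f(x)-f_*\le\mu\operatorname{dist}(x,X^*)^p$ on $\mathbb R^n$.*

**Assumption 2.** *The vector $r_k$ is a function of $z_1,\dots,z_{k-1}$, and $\|r_k\|\le R$. The vector $r_k'$ is a function of $z_1,\dots,z_k$, and $\|r'_k\|\le\sigma\le1$.*

**Assumption 3.** *There are $D>0$ and $x^\circ\in\mathbb R^n$ with $\bar S_{f,f(x^\circ)}\subset B(0,D)$.*

A method may toss coins. It knows $X,d,R,\sigma$ and $D$, but not $x^\circ$. Assumption 3 gives $\|x^\circ\|\le D$ and

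$$\langle\nu(x),x-x^\circ\rangle\ge0\quad\text{whenever }\|x\|>D.\tag{2.2}$$

We call $x\in X$ *$\gamma$-accurate* if it is within distance $\gamma d$ of a point of $X\cap\bar S_{f,f_*+\mu(\gamma d)^p}$. If $f$ is Hölder continuous on $X$ with the same $\mu$ and $p$, such a point satisfies

$$f(x)\le f_*+2\mu(\gamma d)^p.\tag{2.3}$$

Fix $x_0\in X$ and put

$$u=\nu(x_0),\qquad w(x)=\nu(x)-u,\qquad\bar R=R+\sigma.$$

To estimate $w(x)$, first query $x$ and $x_0$ once, with responses $\tilde g^+$ and $\tilde g^-$. In a *trial*, we draw a fair sign $\xi$ and query $x$ if $\xi=+1$ and $x_0$ otherwise. From the response $\tilde g_k$ we form

$$Y=\tilde g^+-\tilde g^-+2\xi(\tilde g_k-\tilde g^{\xi}).$$

**Lemma 2.1.** *Let Assumption 2 hold.*

(i) *We have $Y=w(x)+\zeta+\zeta'$, where $\|\zeta\|\le4\bar R$, $\|\zeta'\|\le2\sigma$, and $\zeta$ has mean zero given everything before the trial.*

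(ii) *Given points $y_1,\dots,y_m$, $\delta>0$ and $\beta\in(0,1)$, at most $3m+32m^2\bar R^2\delta^{-2}\log(2/\beta)$ queries yield estimates $\hat w_i=w(y_i)+E_i+E_i'$ such that $\|E_i'\|\le2\sigma$ and, with probability at least $1-\beta$, $\sum_i\|E_i\|^2\le\delta^2$.*

*Proof.* Let $r^\pm$ be the total noise in $\tilde g^\pm$. For either sign,

$$Y=w(x)+\xi(2r_k-r^+-r^-)+2\xi r_k'.$$

The vector in parentheses is determined before $\xi$ is drawn. This proves (i).

For (ii), average $N=1+\lfloor32m\bar R^2\delta^{-2}\log(2/\beta)\rfloor$ trials at each point. Then $(E_1,\dots,E_m)$ is a sum of $mN$ martingale differences of norm at most $4\bar R/N$, and Pinelis' inequality applies. ∎

All probability bounds below hold conditionally on the earlier history. A subroutine that meets an infeasible system or exhausts its query budget returns an arbitrary answer.

### 2.3 Calibrated subgradient method

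**Calibrated quasi-subgradient method.** Compute an estimate $\hat u$ of $u$. Then, starting at $x_0$, iterate

$$x_{t+1}=P_X(x_t-v_t\hat g_t),\tag{2.4}$$

where $\hat g_t=\hat u+Y_t$ and $Y_t$ is one trial at $x_t$. Each iteration uses three queries.

The stepsizes are given in Lemma 3.2. The estimate $\hat u$ is constructed in Lemma 3.3, and more economically in Section 4.

## 3 Convergence properties

### 3.1 Convergence of the last iterate

Let $\gamma\in(0,1)$ and let Assumption 1 hold. In this subsection we study (2.4) for any directions of the form

$$\hat g_t=\nu(x_t)+b_t+\zeta_t,\qquad\|b_t\|\le\gamma/12,\qquad\|\zeta_t\|\le4\bar R,\tag{3.1}$$

where $\zeta_t$ has mean zero given everything before iteration $t$. Put $G=2+4\bar R$, so that $\|\hat g_t\|\le G$. Let $L=\bar S_{f,f_*+\mu(\gamma d)^p}$.

**Lemma 3.1.** *Let $0<\Delta\le d$ and $\Lambda\ge1$. Suppose that $\|x_s-q\|\le\Delta$ for a point $q\in X\cap L$ determined at time $s$. From then on, use a constant stepsize $v\le\gamma\Delta/(36G^2\Lambda)$. With probability at least $1-e^{-\Lambda}$, the iterates reach $L$ within $10\Delta/(v\gamma)$ steps and stay in $B(q,4\Delta)$ until then.*

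*Proof.* Take $x^*\in X^*$ and set $y=q+(\Delta/d)(x^*-q)\in X$. Then $\|y-q\|\le\Delta$. Assumption 1 gives $B(x^*,\gamma d)\subset L$, so $B(y,\gamma\Delta)\subset L$ by convexity. Therefore

$$\langle\nu(x_i),x_i-y\rangle\ge\gamma\Delta\quad\text{if }x_i\notin L.$$

Let $t\ge s$ be the first time at which $x_t\in L$ or $\|x_t-y\|>3\Delta$. Put $\chi_i=-2v\langle\zeta_i,x_i-y\rangle$ for $s\le i<t$, and $\chi_i=0$ afterwards. For $s\le i<t$, nonexpansiveness of $P_X$ gives

$$\begin{aligned}\|x_{i+1}-y\|^2&\le\|x_i-y\|^2-2v\gamma\Delta+\tfrac12v\gamma\Delta+v^2G^2+\chi_i\\&\le\|x_i-y\|^2-v\gamma\Delta+\chi_i.\end{aligned}$$

The $\chi_i$ are martingale differences with $|\chi_i|\le6vG\Delta$. Let $\lambda=\gamma/(36vG^2\Delta)$. By Hoeffding's lemma, $\exp\big(\lambda\sum_{j=s}^{i-1}(\chi_j-v\gamma\Delta/2)\big)$ is a supermartingale in $i$. Since $\lambda\Delta^2\ge\Lambda$, the maximal inequality shows that, with probability at least $1-e^{-\Lambda}$, all these sums are at most $\Delta^2$.

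On that event, using $\|x_s-y\|\le2\Delta$, we obtain

$$\|x_i-y\|^2\le5\Delta^2-\tfrac12(i-s)v\gamma\Delta\qquad(s\le i\le t).$$

Hence $t-s\le10\Delta/(v\gamma)$ and $x_t\in L$. Moreover $\|x_i-q\|\le(\sqrt5+1)\Delta$ for $s\le i\le t$. ∎

We next reduce the stepsize geometrically, a classical device of Shor and Goffin (see [10]).

**Lemma 3.2.** *For every $\beta\in(0,1)$ there are predetermined stepsizes such that, after at most $CG^2\gamma^{-2}\log^2(G/(\gamma\beta))$ iterations, the last iterate is $\gamma$-accurate with probability at least $1-\beta$.*

*Proof.* Let $J=\lceil\log_2(1/\gamma)\rceil$ and $\Delta_j=2^{-j}d$. For $j=0,\dots,J-1$, run a phase of $K$ iterations with stepsize $v^{(j)}$, where

$$v^{(j)}=\frac{\gamma\Delta_j}{288G^2\Lambda},\qquad K=\lceil2880G^2\Lambda\gamma^{-2}\rceil.$$

Suppose that phase $j$ starts within distance $\Delta_j$ of a point of $X\cap L$, as phase $0$ does. We apply Lemma 3.1 to this phase, imagined to continue indefinitely.

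With $\Delta=\Delta_j$, the lemma gives a visit to $L$ during the phase. Whenever $x_{s-1}\in L$, we have $\|x_s-x_{s-1}\|\le\Delta_j/8$. The lemma with $\Delta=\Delta_j/8$ and $q=x_{s-1}$ then keeps the iterates within $\Delta_j/2$ of $x_{s-1}$ until the next visit. So, except with probability $(K+1)e^{-\Lambda}$, the phase ends within $\Delta_{j+1}$ of a point of $X\cap L$.

Finally $\Delta_J\le\gamma d$, and $J(K+1)e^{-\Lambda}\le\beta$ for $\Lambda=C\log(G/(\gamma\beta))$ with $C$ large. ∎

### 3.2 The optimal tolerance

It remains to estimate $u$. By (2.2), the normals point to every side. Consequently, every unit ball that nearly contains all the differences $w(x)$ has its center near $-u$.

**Lemma 3.3.** *Let Assumptions 2 and 3 hold with $\sigma>0$, and let $\beta\in(0,1)$. Finitely many queries in $\{x_0\}\cup B(0,2D)$ yield $\hat u$ such that $\|\hat u-u\|\le8\sqrt\sigma$ with probability at least $1-\beta$.*

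*Proof.* Let $\{y_i\}$ be a finite $\sqrt\sigma D$-net of the sphere $\|x\|=2D$. For a unit vector $h$, the ray $x^\circ+sh$ meets this sphere at some $s\ge D$. Applying (2.2) at a nearest net point gives

$$\max_i\langle\nu(y_i),h\rangle\ge-\sqrt\sigma.\tag{3.2}$$

By Lemma 2.1, with probability at least $1-\beta$ we obtain $\|\hat w_i-w(y_i)\|\le3\sigma$ for all $i$. Choose any $\hat u$ with $\|\hat u+\hat w_i\|\le1+3\sigma$ for all $i$. Such a vector exists, since $u$ is one.

The error $E=\hat u-u$ satisfies $\|\nu(y_i)+E\|\le1+6\sigma$ for all $i$. Squaring and using (3.2), we find

$$\|E\|^2-2\sqrt\sigma\|E\|\le12\sigma+36\sigma^2\le48\sigma.$$

Hence $\|E\|\le8\sqrt\sigma$. ∎

**Theorem 3.1.** *Let Assumptions 1–3 hold with $\sigma>0$, and put*

$$\kappa=\min\{R+\sigma,\sqrt\sigma\}.$$

*For every $\beta\in(0,1)$, there is a randomized method that makes finitely many queries, all in $X\cup B(0,2D)$, and returns a $120\kappa$-accurate point with probability at least $1-\beta$.*

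*Proof.* Put $\gamma=120\kappa$. If $\gamma\ge1$, every point of $X$ is $\gamma$-accurate, so let $\gamma<1$.

If $\kappa=R+\sigma$, the raw responses (2.1) satisfy (3.1) with $\zeta_t=0$. Otherwise use the calibrated method, with $\hat u$ from Lemma 3.3. When calibration succeeds, Lemma 2.1(i) gives (3.1) with $\|b_t\|\le8\sqrt\sigma+2\sigma\le\gamma/12$. In both cases Lemma 3.2 finishes the proof, with failure probability $\beta/2$ allowed for each stage. ∎

**Corollary 3.1.** *Let Assumptions 1–3 hold with $\sigma=0$, and let $f$ be continuous on $X$. There is a randomized method, which needs neither $R$ nor $D$, that produces points $\hat x_j\in X$ with $f(\hat x_j)\to f_*$ almost surely.*

*Proof.* For $j=1,2,\dots$, run the method of Theorem 3.1 with the parameters $R=D=j$, $\sigma=4^{-j}$ and $\beta=2^{-j}$. These bounds are valid for all large $j$. By the Borel–Cantelli lemma, almost surely $\hat x_j$ is $120\cdot2^{-j}$-accurate for all large $j$. Since $f$ is uniformly continuous on $X$, the claim follows. ∎

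We turn to lower bounds. Let $n\ge2$ and $X=B(0,d/2)$. Let $\mathcal F$ be the class of 1-Lipschitz quasi-convex functions on $\mathbb R^n$ that satisfy Assumption 3 with $D=d/2$. They satisfy Assumption 1 with $\mu=p=1$. By (2.3), Theorem 3.1 gives an error of at most $240\kappa d$ on $\mathcal F$.

Write $m=n-1$, $x=(s,y)\in\mathbb R\times\mathbb R^m$ and $\rho=d/(4\sqrt m)$. For $0<\theta\le1/2$ and $\omega\in\{\pm1\}^m$, define

$$f_\omega(s,y)=\frac{|s|}2+\frac{\theta}{2\sqrt m}\sum_{j=1}^m\Big(2\max\{|y_j|-\rho,0\}-\omega_jy_j\Big).\tag{3.3}$$

This convex function has the unique minimizer $(0,\rho\omega)$, of norm $d/4$, and belongs to $\mathcal F$. Each summand has minimum $-\rho$ and is nonnegative when $\omega_jy_j\le0$. Thus

$$f_\omega(s,y)-\min f_\omega\ge\frac{\theta d}{8}\cdot\frac{\#\{j:\omega_jy_j\le0\}}{m}.\tag{3.4}$$

In particular, every point has error at least $\theta d/16$ for one of $f_\omega$ and $f_{-\omega}$.

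Let $\varsigma$ be the sign of $s$, with $\varsigma=1$ at $s=0$. Let $q_j=2\operatorname{sign}y_j$ if $|y_j|>\rho$, and $q_j=0$ otherwise. Put

$$g_\omega=\Big(\varsigma,\frac{\theta(q-\omega)}{\sqrt m}\Big),\qquad\nu_\omega=\frac{g_\omega}{\|g_\omega\|},\qquad b_\omega=\Big(0,\frac{\theta\omega}{\sqrt m}\Big).$$

Then $g_\omega/2$ is a subgradient of $f_\omega$, so $\nu_\omega$ is a unit quasi-subgradient. Also $1\le\|g_\omega\|^2\le1+9\theta^2$ and $\|b_\omega\|=\theta$. The sum $g_\omega+b_\omega$ does not depend on $\omega$.

**Theorem 3.2.** *Let $n\ge2$, $R\ge0$ and $0<\sigma\le1$. For every randomized method, with any finite number of queries anywhere in $\mathbb R^n$, there are a convex $f\in\mathcal F$ and responses (2.1) satisfying Assumption 2 such that the output obeys $f(\hat x)-f_*\ge\kappa d/48$ with probability at least $1/2$.*

*Proof.* Take $\theta=\kappa/3$, and answer every query with

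$$g_\omega+b_\omega=\nu_\omega+b_\omega+(g_\omega-\nu_\omega).$$

The last term has norm $\|g_\omega\|-1\le9\theta^2/2\le\sigma/2$. Since $\theta\le R+\sigma/2$, the constant vector $b_\omega$ is a sum of constant vectors of norms at most $R$ and $\sigma/2$. So Assumption 2 holds. The responses for $\omega$ and $-\omega$ coincide, and (3.4) gives the claim. ∎

The next examples show that three features of Corollary 3.1 are essential. In each, $\sigma=0$, $R>0$ and $\theta=\min\{R,1/2\}$. Two instances give identical responses, which forces an error of at least $\theta d/16$ on one of them with probability at least $1/2$.

**Example 3.1** (The method must be randomized). Projection onto the unit ball is nonexpansive, so $\|\nu_\omega-\nu_{-\omega}\|\le2\theta$. Answer every query with $(\nu_\omega+\nu_{-\omega})/2$. The queries of a deterministic method can then be computed beforehand. Hence the noise in each instance is a sequence fixed in advance.

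**Example 3.2** (The noise must follow the normalization). Add the constant noise $b_\omega/2$ to the subgradient $g_\omega/2$, as in [15]. The result does not depend on $\omega$, whether or not it is then normalized.

**Example 3.3** (Assumption 3 cannot be dropped). Delete the maxima from (3.3), so that $q=0$. With the constant noise $b_\omega/\sqrt{1+\theta^2}$, every response is $(\varsigma,0)/\sqrt{1+\theta^2}$. At every point of $X$, the errors for $\omega$ and $-\omega$ add up to at least $\theta d/2$.

## 4 Efficiency

Throughout this section $\sigma=0$ and $R>0$.

### 4.1 Upper bounds

Let Assumptions 2 and 3 hold, and let $\eta,\beta\in(0,1)$. The net in Lemma 3.3 is far too large to give a good rate. We replace it by $2n$ points, which we locate by coarse measurements and then measure precisely.

**Definition 4.1.** *Let $A\ge1$. Points $y_1,\dots,y_{2n}$ form an $(A,\eta)$-design if the matrix $W$ with columns $w(y_i)$ satisfies $\|u-Wa\|\le\eta$ for some $a$ with $\|a\|\le A$.*

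This is a source condition, and the next lemma adapts the square-root estimate of regularization theory [8]. It needs no lower bound on the singular values of $W$.

**Lemma 4.1.** *Given an $(A,\eta)$-design, at most $6n+128n^2A^2R^2\eta^{-4}\log(2/\beta)$ queries yield $\hat u$ such that $\|\hat u-u\|\le6\eta$ with probability at least $1-\beta$.*

*Proof.* Use Lemma 2.1 to obtain $\hat W$ with $\|\hat W-W\|_F\le\delta:=\eta^2/A$. Put $\hat b_i=\|\hat w_i\|^2/2$ and $E_i=\hat w_i-w(y_i)$. Since $u$ and $\nu(y_i)$ are unit vectors,

$$\langle\hat w_i,u\rangle+\hat b_i=\tfrac12\big(\|\nu(y_i)+E_i\|^2-1\big)=\langle\nu(y_i),E_i\rangle+\tfrac12\|E_i\|^2.$$

This has absolute value at most $\frac32\|E_i\|$. Also $\|u-\hat Wa\|\le\eta+A\delta\le2\eta$. Hence $(u,a)$ solves the convex system

$$\|\hat a\|\le A,\qquad\|\hat u-\hat W\hat a\|\le2\eta,\qquad\|\hat W^T\hat u+\hat b\|\le\tfrac32\delta.$$

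Take any solution $(\hat u,\hat a)$ and put $E=\hat u-u$. Then $\|\hat W^TE\|\le3\delta$, so

$$\|E\|^2\le\langle\hat W^TE,\hat a-a\rangle+4\eta\|E\|\le6\eta^2+4\eta\|E\|.$$

Thus $\|E\|\le(2+\sqrt{10})\eta\le6\eta$. ∎

To select the points we use the determinant exchange known from barycentric and volumetric spanners [3, 5]. For $\tau>0$ and an $n\times2n$ matrix $V$, let $M_V=\tau^2I+VV^T$. Note that

$$\{w:w^TM_V^{-1}w\le1\}=\{Va+\tau b:\|a\|^2+\|b\|^2\le1\}.\tag{4.1}$$

**Lemma 4.2.** *For every $w\in\mathbb R^n$, one can append $w$ to $V$ and delete one column so that the resulting matrix $V'$ satisfies*

$$\det M_{V'}\ge\tfrac12(1+w^TM_V^{-1}w)\det M_V.$$

*Proof.* The matrix $M=M_V+ww^T$ has determinant $(1+w^TM_V^{-1}w)\det M_V$. Over the $2n+1$ columns $h$, the numbers $h^TM^{-1}h$ sum to at most $n$, so one of them is below $1/2$. Deleting that column multiplies the determinant by $1-h^TM^{-1}h$. ∎

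The first construction uses a rough estimate of $u$ and stays in a bounded region.

**Lemma 4.3.** *Suppose that a vector $\bar u$ with $\|\bar u-u\|\le12\eta$ is known. With probability at least $1-\beta$, a $(1,\eta)$-design can be found using at most $C^n(1+R)^2\eta^{-2}\log^2(2/(\eta\beta))$ queries, all in $\{x_0\}\cup B(0,4D)$.*

*Proof.* Cover the sphere $\|x\|=3D$ by at most $7^n$ balls $F$ of radius $D$ centered on it. Take an $\eta/20$-net $U$ of $B(\bar u,12\eta)$ with at most $481^n$ points. Put $\delta=\eta/(20\sqrt n)$.

For each $u'\in U$ and each $F$, start with the body $F$ and repeat the following step $N=\lceil3n\log(10/\eta)\rceil$ times. At the centroid $y_i$ of the current body, compute $\hat w_i$ with $\|\hat w_i-w(y_i)\|\le\delta$. Then intersect the body with

$$\{x:\langle u'+\hat w_i,x-y_i\rangle\le0\}.$$

We share the failure probability $\beta$ equally among these estimates. Lemma 2.1 gives the stated number of queries. Assume that all the estimates succeed, and let $i$ range over all runs. We claim that

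$$\operatorname{dist}\big(0,\operatorname{conv}\{\nu(y_i)\}\big)\le\eta/4.\tag{4.2}$$

Otherwise some unit vector $h$ satisfies $\langle\nu(y_i),h\rangle>\eta/4$ for all $i$. Choose $s\ge2D$ so that $y=x^\circ-sh$ has norm $3D$. By (2.2), $\langle\nu(y_i),y_i-y\rangle\ge\eta D/2$ for all $i$.

Consider a run with $y\in F$ and $\|u'-u\|\le\eta/20$. In this run $\|u'+\hat w_i-\nu(y_i)\|\le\eta/10$. Every point $x$ of $F'=y+\frac{\eta}{10}(F-y)\subset F$ therefore satisfies

$$\langle u'+\hat w_i,y_i-x\rangle\ge\frac{\eta D}2-\frac{\eta D}5-\frac{\eta D}5>0.$$

So all cuts in this run have nonzero normals and retain $F'$. Grünbaum's inequality gives $(\eta/10)^n\le(1-1/e)^N$, contrary to the choice of $N$. This proves (4.2).

By (4.2), there are convex weights $\lambda_i$ with $\|u+\sum\lambda_i\hat w_i\|\le\eta/4+\delta$. Put $\tau=\eta/4$. Among all matrices with $2n$ columns taken from $\{\hat w_i\}$, repetitions allowed, let $V$ maximize $\det M_V$. By Lemma 4.2, every $\hat w_i$ lies in the ellipsoid (4.1). Hence $-\sum\lambda_i\hat w_i=Va+\tau b$ with $\|a\|,\|b\|\le1$.

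Let $W$ be the matrix of true differences at the selected points. Then

$$\|u-Wa\|\le\eta/4+\delta+\tau+\sqrt{2n}\,\delta\le\eta.\qquad∎$$

Distant queries avoid the factor $C^n$, at the price of a larger $A$.

**Lemma 4.4.** *With probability at least $1-\beta$, a $(4\sqrt n,\eta)$-design can be found using at most $Cn^4(1+R)^2\eta^{-2}\log^2(2n/(\eta\beta))$ queries.*

*Proof.* Put $\tau=\eta/(8\sqrt n)$ and $\delta=\tau/\sqrt{2n}$. Start with all $2n$ points equal to $x_0$, and with $V=0$.

In each round, let $h_1,\dots,h_n$ be the columns of $M_V^{-1/2}$, so that $\|h_j\|\le1/\tau$. For each $h=\pm h_j$, estimate $w$ with accuracy $\delta$ at the point $y_h=Dh/(\tau\|h\|)$. If some estimate satisfies $\hat w^TM_V^{-1}\hat w>3$, update $V$ and its points by Lemma 4.2 and begin a new round. Otherwise stop.

Assume that all the estimates succeed. Each update at least doubles $\det M_V$, which starts at $\tau^{2n}$. The columns of $V$ have norm at most $3$, so $\det M_V\le(\operatorname{tr}M_V/n)^n\le19^n$. There are thus at most $1+n\log_2(19/\tau^2)$ rounds. Lemma 2.1 and a union bound give the stated cost and probability.

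In the last round, (2.2) gives $\langle\nu(y_h),y_h\rangle\ge-D$, and so $\langle\nu(y_h),h\rangle\ge-1$. Therefore

$$\langle u,h\rangle=\langle\nu(y_h),h\rangle-\langle w(y_h),h\rangle\ge-1-\sqrt3-\delta/\tau\ge-4.$$

This holds for both signs, so $u^TM_V^{-1}u=\sum_j\langle u,h_j\rangle^2\le16n$. By (4.1), $u=Va+\tau b$ with $\|a\|,\|b\|\le4\sqrt n$. Finally,

$$\|u-Wa\|\le4\sqrt n\,(\tau+\sqrt{2n}\,\delta)=\eta.\qquad∎$$

**Theorem 4.1.** *Let Assumptions 1–3 hold with $\sigma=0$. Let $\gamma,\beta\in(0,1)$ and $\ell=\log(n(2+R)/(\gamma\beta))$. The calibrated method returns a $\gamma$-accurate point with probability at least $1-\beta$ within either of the following budgets.*

(i) *With all queries in $X\cup B(0,4D)$:*

$$Cn^2R^2\gamma^{-4}\log(2/\beta)+C^n(1+R)^2\gamma^{-2}\ell^2.$$

(ii) *With queries anywhere in $\mathbb R^n$:*

$$Cn^3R^2\gamma^{-4}\log(2/\beta)+Cn^4(1+R)^2\gamma^{-2}\ell^2.$$

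*Proof.* By Lemmas 2.1(i) and 3.2, it suffices to obtain $\|\hat u-u\|\le\gamma/12$ with probability at least $1-\beta/2$.

(i) Start with $\hat u_0=0$, whose error is $1$. For $j=1,\dots,J=\lceil\log_2(12/\gamma)\rceil$, apply Lemma 4.3 with $\bar u=\hat u_{j-1}$, and then Lemma 4.1. In both lemmas use

$$\eta_j=2^{-j}/6,\qquad\beta_j=2^{j-J-3}\beta.$$

A successful stage reduces the error bound from $12\eta_j=2^{1-j}$ to $6\eta_j=2^{-j}$. The total failure probability is at most $2\sum_j\beta_j\le\beta/2$. The budget follows from

$$\sum_j\eta_j^{-4}\log(2/\beta_j)\le C\gamma^{-4}\log(2/\beta),\qquad\sum_j\eta_j^{-2}\log^2\frac2{\eta_j\beta_j}\le C\gamma^{-2}\ell^2.$$

(ii) Apply Lemmas 4.4 and 4.1 once, with $\eta=\gamma/72$ and failure probability $\beta/4$ each. ∎

### 4.2 Lower bounds

Let $N(\gamma)$ be the least query budget with which some randomized method returns $\hat x\in X$ satisfying $f(\hat x)\le f_*+\gamma d$ with probability at least $3/4$. This is required for every $f\in\mathcal F$, every choice of $\nu$, and every noise sequence of norm at most $R$ fixed in advance. Queries may lie anywhere in $\mathbb R^n$.

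We use Assouad's hypercube argument, as Shamir [18] did for derivative-free optimization. For the family (3.3), a constant bias hides $\omega$ up to terms of second order in $\theta$.

**Theorem 4.2.** *If $n\ge2$ and $0<64\gamma\le\min\{R/2,1/n\}$, then $N(\gamma)\ge cn^2R^2\gamma^{-4}$.*

*Proof.* Take $\theta=64\gamma$ in (3.3), and draw $\omega$ uniformly. Let $r_k=b_\omega+\zeta_k$, where all coordinates of all the $\zeta_k$ are independent with densities

$$\phi_h(t)=h^{-1}\cos^2(\pi t/(2h)),\qquad|t|\le h.$$

We use $h=R/4$ in the first coordinate and $h=R/(4\sqrt m)$ in the others. Then $\|r_k\|\le R$. The whole sequence is drawn in advance, so a method as in the definition of $N(\gamma)$ succeeds with probability at least $3/4$.

Put $\lambda_\omega=1/\|g_\omega\|$. The mean response at a point is

$$\nu_\omega+b_\omega=\Big(\lambda_\omega\varsigma,\ \frac{\theta}{\sqrt m}\big[q+(\lambda_\omega-1)(q-\omega)\big]\Big).$$

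Let $\omega$ and $\omega'$ differ in one coordinate. Then $\|g_\omega\|^2$ and $\|g_{\omega'}\|^2$ differ by at most $8\theta^2/m$. Hence $|\lambda_\omega-\lambda_{\omega'}|\le4\theta^2/m$, and also $0\le1-\lambda_{\omega'}\le9\theta^2/2$. So the first coordinates of the two means differ by at most $4\theta^2/m$. The remaining blocks differ in norm by at most

$$\frac\theta{\sqrt m}\Big(\frac{4\theta^2}m\cdot3\sqrt m+9\theta^2\Big)\le\frac{21\theta^3}{\sqrt m}.$$

The affinity of two densities $P,P'$ is $\int\sqrt{PP'}$. The function $\sqrt{\phi_h}$, extended by zero, is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/(4h^2)$. Thus $\phi_h$ and its translate by $t$ have affinity at least $1-\pi^2t^2/(8h^2)$. Multiplying over the coordinates and using $\theta\le1/m$, we see that the two response laws have affinity at least $1-\alpha$ at every query point, where

$$\alpha=\frac{2\pi^2}{R^2}\Big(\frac{16\theta^4}{m^2}+441\theta^6\Big)\le\frac{10^4\theta^4}{m^2R^2}.$$

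Fix the coins of a method with $k$ queries. Integrating out the responses from last to first shows that the two laws of the full transcript have affinity at least $1-k\alpha$. By the Cauchy–Schwarz inequality, their total variation distance is at most $\sqrt{2k\alpha}$. Writing the output as $(\hat s,\hat y)$, we conclude that

$$\Pr(\omega_j\hat y_j\le0)\ge\tfrac12\big(1-\sqrt{2k\alpha}\big)\quad\text{for every }j.$$

On the other hand, by (3.4), a successful output has $\omega_j\hat y_j\le0$ for at most $m/8$ indices. The expected fraction of such indices is therefore at most $1/8+1/4=3/8$. It follows that $\sqrt{2k\alpha}\ge1/4$, so $k\ge1/(32\alpha)\ge cn^2R^2\gamma^{-4}$. ∎

**Corollary 4.1.** *There are absolute constants $c,C>0$ with the following property. For every $n\ge2$ and $R>0$, and all $\gamma$ sufficiently small in terms of $n$ and $R$,*

$$c\,n^2R^2\gamma^{-4}\le N(\gamma)\le C\,n^2R^2\gamma^{-4}.$$

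*Proof.* Combine Theorem 4.2 with (2.3) and Theorem 4.1(i), applied with accuracy $\gamma/2$ and $\beta=1/4$. ∎

The last example shows that a term exponential in $n$ is unavoidable under the query restriction of Theorem 4.1(i).

**Example 4.1.** Let $D=d/2$ and $\theta=\min\{R,1/2\}$. For a unit vector $h\in\mathbb R^m$, put

$$f_h(s,y)=\frac{|s|}2+\frac\theta2\max\Big\{-\langle h,y\rangle,\ \frac{\|y-Dh/2\|}{20}-\frac D2\Big\}.$$

This function belongs to $\mathcal F$, with unique minimizer $(0,Dh/2)$. At points of $B(0,4D)$ with $\langle h,y\rangle\le D/4$, only the first term of the maximum is active, and the error is at least $\theta d/16$. With the constant noise $(0,\theta h)/\sqrt{1+\theta^2}$, the response at these points is $(\varsigma,0)/\sqrt{1+\theta^2}$, which does not depend on $h$.

Draw $h$ uniformly from the sphere. The cap estimate $\Pr(h_1>t)\le e^{-mt^2/2}$ [4, Lemma 2.2] shows that a given point of $B(0,4D)$ has $\langle h,y\rangle>D/4$ with probability at most $e^{-m/512}$. Apply this to the queries and output that a method generates from the responses above. A method with $k$ queries in $B(0,4D)$ then achieves an error below $\theta d/16$ with probability at most $(k+1)e^{-m/512}$.

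We do not know whether unrestricted queries can combine the leading term of Theorem 4.1(i) with a remainder polynomial in $n$. Blind noise with mean zero is much easier to handle, since it is averaged out by the standard stochastic subgradient argument (see [7]).
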